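\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\pr}{\mathrm P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\bF}{\overline{\mathcal F}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Optimal stopping under model uncertainty:\\ a dominance theorem for fractional Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
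\maketitle

\begin{abstract}
We study optimal stopping of rewards $Y_t=g(t,X_t)$ on a finite horizon. Here
$$
X_t=\int_0^t(t-r)^{H-1/2}\ell(t,r)\,dW_r,\qquad H\neq 1/2,
$$
with a smooth positive function $\ell$, so that fractional Brownian motion is included. The payoff $g$ is monotone in $X_t$ and may depend on arbitrary independent factors. We prove that every strictly positive randomized stopping time is dominated by an ordinary one: the latter has the same distribution and yields a stochastically larger reward, for all such payoffs at once. The dominance is strict whenever randomization is really used, which is false for Brownian motion. It follows that an ordinary optimal stopping time exists for every monotone, upper semicontinuous, law-invariant criterion, if the reward is continuous and nonnegative and stopping at time $0$ is excluded or worthless. For strictly increasing payoffs and for option payoffs, integrable classical stopping problems have no ties after time $0$. A related result holds for equations with Lipschitz drift and smooth payoffs that need not be monotone. Finally, we determine the continuous probability distortions for which existence needs no structure of the reward: they are exactly the piecewise convex ones.
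\end{abstract}

\section{Introduction}
An agent who distrusts a reference measure $\pr$ may assess a stopped reward $Y_\tau$ by a law-invariant risk measure $\rho$ instead of an expectation. The problem
\begin{equation}\label{problem}
\text{maximize }\ \cE(Y_\tau):=\rho(-Y_\tau)\ \text{ over stopping times }\tau\le T
\end{equation}
is then usually not time-consistent. Belomestny and Kr\"atschmer \cite{BK16} showed that dynamic programming still applies if $\rho$ is a divergence risk measure and the filtration is atomless and countably generated. In this case the value of \eqref{problem} equals
\begin{equation}\label{minimax}
\inf_{x\in\R}\,\sup_{\tau}\ \E[\Phi^*(x+Y_\tau)-x],
\end{equation}
where $\Phi^*$ is the conjugate of the divergence function. In \cite{BK17} they obtained similar representations for concave distortions and law-invariant coherent risk measures.

These results identify the value. The question of how to stop is harder. The proofs pass to randomized stopping times, among which an optimizer exists by compactness, and then approximate them by ordinary ones. This does not show that an ordinary optimizer exists. The existence result \cite[Proposition 3.5]{BK16} is confined to finitely many exercise dates and assumes that certain families of conditional expectations are thin. Moreover, the inner problem in \eqref{minimax} may have many solutions at the minimizing $x$, and the formula does not tell which of them, if any, solves \eqref{problem}. More explicit results, such as those of Xu and Zhou \cite{XZ}, rest on Skorokhod embedding for one-dimensional Markov processes.

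In this paper we settle these questions for a class of models that are far from Markovian. Let $X$ be a fractional Brownian motion with Hurst index $H\ne1/2$, or more generally a Gaussian Volterra process with a positive kernel of the same type. Our main theorem states that for every randomized stopping time $\tau^r>0$ there is an ordinary stopping time $\tau$ with
\begin{equation}\label{introdom}
\pr(\tau\in B,\ X_\tau>y)\ \ge\ \pr(\tau^r\in B,\ X_{\tau^r}>y)
\end{equation}
for all Borel sets $B\subseteq[0,T]$ and all $y\in\R$. Unless $\tau^r$ is already an ordinary stopping time, the inequality is strict for some $B$ and $y$. In the language of statistical decision theory, randomization after time $0$ is inadmissible.

No criterion appears in \eqref{introdom}. For rewards that are monotone in $X$, it therefore removes randomization after time $0$ from \eqref{problem} for all monotone law-invariant criteria at once, convex or not. It also has a consequence for the classical problem: for strictly increasing payoffs and for option payoffs, optimal stopping times are unique after time $0$. Under the assumptions of Corollary \ref{saddle}, the rule obtained by dynamic programming at the minimizer in \eqref{minimax} is thus the one and only solution of \eqref{problem}.

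Section \ref{setup} describes the models and Section \ref{main} states the results, including a classification which shows that some assumption on the reward is indispensable. Related work is discussed in Section \ref{discussion}. The idea behind \eqref{introdom} is to match a path that stops with a path that continues, where the two have the same present value but the first has the better future, and to exchange their decisions. It is formulated in Section \ref{exchange}. Section \ref{proofs} and the appendix contain the proofs.

\section{The set-up}\label{setup}
Fix $T\in\,]0,\infty[$ and an arbitrary filtered probability space $(\Omega^0,\cF^0,(\cF^0_t),\pr^0)$, which carries any additional factors. Let $(\Omega,\cF,\pr)$ be its completed product with the one-dimensional Wiener space. We write $\omega^0$ for the first coordinate and $W$ for the Brownian motion. The filtration $(\cF_t)$ is the usual augmentation of $\cF_t^0\otimes\sigma(W_r:r\le t)$. Consider
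\begin{equation}\label{kernel}
X_t=\int_0^tK(t,r)\,dW_r,\qquad K(t,r)=(t-r)^{H-1/2}\ell(t,r),
\end{equation}
where $H\in\,]0,1[$ and $\ell$ is positive and of class $C^2$ on $\{0<r\le t\le T\}$. We assume that each $K(t,\cdot)$ is square integrable and that $X$ has continuous paths on $[0,T]$. Our condition on the memory of $X$ is
\begin{equation}\label{memory}
H\ne1/2,\qquad\text{or}\qquad H=1/2\ \text{ and }\ \partial_t\partial_r\log\ell\ \text{ has no zero.}
\end{equation}

\begin{example}
Fractional Brownian motion in its own filtration has the form \eqref{kernel} with
$$\ell(t,r)=c_H\,{}_2F_1\big(H-\tfrac12,\tfrac12-H;H+\tfrac12;1-t/r\big),$$
see \cite{DU}. This function is smooth, and it is positive by Euler's integral formula. Other examples are the Riemann--Liouville process, where $\ell=1$, and its damped version, where $\ell(t,r)=e^{-a(t-r)}$. The second alternative in \eqref{memory} covers the kernels $\sum_{i=1}^nc_ie^{-a_i(t-r)}$ with $n\ge2$, positive $c_i$ and distinct $a_i$.
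\end{example}

A \emph{payoff} is a measurable map $g:\Omega^0\times[0,T]\times\R\to\R$ such that the reward
$$Y_t=g(\omega^0,t,X_t)$$
is progressively measurable. We usually suppress $\omega^0$. The payoff is \emph{monotone} if it is nondecreasing in $x$. Nonincreasing payoffs are covered by replacing $W$ with $-W$. A monotone payoff is of \emph{option type} if $g\ge0$, $\sup_xg(T,x)>0$, and
$$
g(t,x)<g(t,x')\quad\text{whenever } t>0,\ x<x'\text{ and }g(t,x)>0 .
$$

\begin{example}
Let $B^1,\dots,B^d$ be independent fractional Brownian motions with the same index $H\neq1/2$. Then $X=d^{-1/2}\sum_iB^i$ is a fractional Brownian motion, independent of the processes $B^i-d^{-1/2}X$. Hence the max-call
$$Y_t=e^{-rt}\Big(\max_{i\le d}s_ie^{\mu t+\nu B^i_t}-\kappa\Big)^+,\qquad s_i,\nu,\kappa>0,$$
has a payoff of option type. This is the fractional version of the example in \cite[Section 5]{BK16}. If $\Xi$ is any positive continuous adapted process on $\Omega^0$, then $Y_t=\Xi_te^{\varepsilon X_t}$ is of option type for every $\varepsilon>0$.
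\end{example}

Let $\cT$ denote the set of stopping times with values in $[0,T]$. A \emph{randomized stopping time} is a map $\tau^r:\Omega\times[0,1]\to[0,T]$ which is nondecreasing and left-continuous in the second variable and satisfies $\tau^r(\cdot,u)\in\cT$ for all $u$. The second variable is uniformly distributed, and we keep the symbols $\pr$ and $\E$ on such extensions of $\Omega$. We identify $\tau^r$ with the process $\Lambda_t=\pr(\tau^r\le t\,|\,\cF)$. The set $\cT^r$ of randomized stopping times thereby becomes the convex set of adapted, right-continuous, nondecreasing processes with $\Lambda_0\ge0$ and $\Lambda_T=1$. In the same way, any $[0,T]$-valued stopping time for the usual augmentation of $\cF_t\otimes\mathcal B([0,1]^n)$ defines an element of $\cT^r$.

We call $\tau^r$ \emph{pure after time $0$} if $\tau^r\in\{0,\tau\}$ a.s.\ for some $\tau\in\cT$. Equivalently, the restriction of $d\Lambda$ to $]0,T]$ is a.s.\ carried by at most one point. If in addition $\tau^r>0$ a.s., then $\tau^r$ is an ordinary stopping time.

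By \cite[Theorem 1.5]{BC}, the set $\cT^r$ is compact in the topology generated by the maps $\tau^r\mapsto\E[Z\chi(\tau^r)]$ with $Z\in L^1$ and $\chi\in C[0,T]$. Approximation in $L^1(\Omega;C[0,T])$ shows that $\tau^r\mapsto\E[R_{\tau^r}]$ is continuous for every continuous process $R$ with $\sup_t|R_t|\in L^1$.

Exercise is allowed in a compact set $\TT\subseteq[0,T]$ containing $T$, so that both Bermudan and American problems are included. The $\TT$-valued elements of $\cT$ and $\cT^r$ form the sets $\cT_\TT$ and $\cT^r_\TT$. The latter is convex and compact.

For a nonnegative continuous reward put $Y^*=\sup_tY_t$. A \emph{criterion} is a real function $\cE$ on the distributions on $[0,\infty[$ that are stochastically smaller than the law of $Y^*$. We write $\cE(Z)$ for its value at the law of $Z$. Monotonicity refers to the stochastic order, semicontinuity to weak convergence, and quasi-concavity to mixtures.

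\begin{example}\label{criteria}
The following criteria are monotone and upper semicontinuous.
\begin{enumerate}
\item[(a)] Let $w:[0,1]\to[0,1]$ be a continuous distortion, that is, $w$ is continuous and nondecreasing with $w(0)=0$ and $w(1)=1$. Set $\cE_w(Z)=\int_0^\infty w(\pr(Z>y))\,dy$ and assume $\cE_w(Y^*)<\infty$. Average Value at Risk and the inverse S-shaped distortions of prospect theory belong here.
\item[(b)] Let $\Phi:[0,\infty[\,\to[0,\infty]$ be convex and lower semicontinuous, with $\inf\Phi=0$, $\Phi(x)/x\to\infty$ as $x\to\infty$, and $1$ in the interior of its domain. Its conjugate $\Phi^*$ is finite, convex and nondecreasing, and $\Phi^*(x)-x\to\infty$ as $|x|\to\infty$, see \cite[Lemma A.1]{BK16}. Assume $\E[\Phi^*(cY^*)]<\infty$ for all $c>0$. The associated divergence risk measure gives
$$\cE_\Phi(Z)=\inf_{x\in\R}\E[\Phi^*(x+Z)-x].$$
\item[(c)] More generally, let $\cE(Z)=\rho(-Z)$ for a finite law-invariant convex risk measure $\rho$ on an Orlicz heart containing $Y^*$. Such a $\rho$ is norm continuous \cite{CL}, so $\cE$ is continuous by quantile coupling and dominated convergence.
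\end{enumerate}
\end{example}

\section{Main results}\label{main}
\subsection{Dominance}
For $\tau_1,\tau_2\in\cT^r$ we say that $\tau_2$ \emph{dominates} $\tau_1$ if two conditions hold:
\begin{itemize}
\item the pairs $(\omega^0,\tau_1)$ and $(\omega^0,\tau_2)$ have the same law;
\item for almost every value of this pair, the conditional law of $X_{\tau_2}$ is stochastically at least as large as that of $X_{\tau_1}$.
\end{itemize}
The dominance is \emph{strict} if the conditional laws differ with positive probability. Dominance implies that $Y_{\tau_2}$ is stochastically at least as large as $Y_{\tau_1}$ for every monotone payoff. It also preserves every constraint on the law of the stopping time, in particular membership of $\cT^r_\TT$.

\begin{theorem}\label{dominance}
Assume \eqref{memory}. Every $\tau^r\in\cT^r$ is dominated by some $\hat\tau\in\cT^r$ that is pure after time $0$. If $\tau^r>0$ a.s., then $\hat\tau$ is an ordinary stopping time. If $\tau^r$ is not pure after time $0$, then $\hat\tau$ can be chosen to dominate it strictly.
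\end{theorem}

\begin{remark}
The last assertion fails for Brownian motion, since $\E[W_{\tau^r}]=0$ for all $\tau^r$ and so no strict dominance is possible. For fractional Brownian motion it therefore holds if and only if $H\ne1/2$. The exception at time $0$ cannot be avoided either: if $\cF_0$ is trivial, then $\pr(\tau=0)\in\{0,1\}$ for every $\tau\in\cT$.
\end{remark}

\subsection{The existence of solutions}
Randomization at time $0$ is of no use for a nonnegative reward if
\begin{equation}\label{zero}
0\notin\TT\qquad\text{or}\qquad Y_0=0 .
\end{equation}

\begin{corollary}\label{existence}
Assume \eqref{memory} and \eqref{zero}. Let the payoff be monotone and nonnegative, let $Y$ be continuous, and let $\cE$ be a monotone upper semicontinuous criterion.
\begin{enumerate}
\item[(i)] There is $\tau^*\in\cT_\TT$ such that
$$\cE(Y_{\tau^*})=\sup_{\tau\in\cT_\TT}\cE(Y_\tau)=\sup_{\tau^r\in\cT^r_\TT}\cE(Y_{\tau^r}).$$
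\item[(ii)] If $\cE$ is strictly monotone and $g(t,\cdot)$ is strictly increasing for $t>0$, then every maximizer in $\cT^r_\TT$ is an ordinary stopping time.
\item[(iii)] If in (ii) the criterion is also quasi-concave, then $\tau^*$ is unique, and every maximizing sequence converges to it in probability.
\end{enumerate}
\end{corollary}

Without \eqref{zero}, the proof of (i) gives a maximizer that randomizes only at time $0$.

\subsection{Uniqueness and saddle points}
We turn to the classical problem. No continuity is required in the next result.

\begin{theorem}\label{unique}
Assume \eqref{memory}, and let $|Y|$ be bounded by an integrable random variable. Suppose that $g(t,\cdot)$ is strictly increasing for $t>0$, or that $g$ is of option type. Then every maximizer of $\E[Y_{\tau^r}]$ over $\cT^r_\TT$ is pure after time $0$. In particular, any two optimal stopping times agree a.s.\ on the event where both are positive.
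\end{theorem}

\begin{example}
For a fractional Brownian motion $B^H$ with $H\neq1/2$ in its own filtration, the problem $\sup_{\tau\in\cT}\E[B^H_\tau]$ has exactly one solution. Existence is classical. If $\tau=0$ were optimal, all deterministic times would be optimal, contradicting Theorem \ref{unique}. As $\cF_0$ is trivial, every solution is therefore positive, and the theorem applies.
\end{example}

For divergence risk measures we can now identify the optimal rule behind \eqref{minimax}.

\begin{corollary}\label{saddle}
Assume \eqref{memory} and \eqref{zero}. Let $g$ be of option type with $\sup_xg(T,x)=\infty$, let $Y$ be continuous, and let $\Phi$ and $Y^*$ be as in Example \ref{criteria}(b). Then for every $x\in\R$ the classical problem
$$v(x)=\sup_{\tau\in\cT_\TT}\E[\Phi^*(x+Y_\tau)-x]$$
has a unique solution $\tau_x$. The function $v$ attains its minimum. For every minimizer $x^*$, the stopping time $\tau^*=\tau_{x^*}$ is the unique maximizer of $\cE_\Phi(Y_{\tau^r})$ over $\cT^r_\TT$, and
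$$
\E[\Phi^*(x^*+Y_\tau)-x^*]\le\E[\Phi^*(x^*+Y_{\tau^*})-x^*]\le\E[\Phi^*(x+Y_{\tau^*})-x]
$$
for all $\tau\in\cT_\TT$ and $x\in\R$. Every maximizing sequence for $\cE_\Phi$ converges to $\tau^*$ in probability.
\end{corollary}

For smooth payoffs, ties can be located without Gaussianity or monotonicity. Let $U$ be a continuous adapted solution of
\begin{equation}\label{sde}
U_t=X_t+\int_0^tL(t,r)\,b(r,U_r)\,dr .
\end{equation}
Here $L$ and $b$ are measurable, $\sup_t\int_0^tL(t,r)^2dr<\infty$, the function $b(\cdot,0)$ is bounded, and $b(r,\cdot)$ is Lipschitz uniformly in $r$. The choice $L=1$ gives differential equations with additive fractional noise, such as the fractional Ornstein--Uhlenbeck process. The choice $L=K$ gives stochastic Volterra equations with additive noise.

\begin{theorem}\label{nonlinear}
Let $H\ne1/2$. Let $g(\cdot,t,x)$ be $\cF^0_t$-measurable, let $g$ and $\partial_xg$ be continuous in $(t,x)$, and assume that
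$$M:=\sup_{t\le T,\ |y|\le1}\big(|g|+|\partial_xg|\big)(t,U_t+y)$$
is integrable. If $\tau_1$ and $\tau_2$ both maximize $\E[g(\tau,U_\tau)]$ over $\cT_\TT$, then
$$\partial_xg(\tau_1,U_{\tau_1})=0\quad\text{a.s.\ on }\{0<\tau_1<\tau_2\}.$$
\end{theorem}

\subsection{Arbitrary rewards}
One may ask whether an atomless filtration alone would give Corollary \ref{existence}(i). For distortions there is a complete answer. We call $w$ \emph{piecewise convex} if $[0,1]$ is a finite union of closed intervals on each of which $w$ is convex. In the next theorem, and only there, a reward means any bounded, continuous, nonnegative adapted process with $Y_0=0$.

\begin{theorem}\label{classification}
For a continuous distortion $w$ the following are equivalent.
\begin{enumerate}
\item[(i)] The function $w$ is piecewise convex.
\item[(ii)] The supremum $\sup_{\tau\in\cT}\cE_w(Y_\tau)$ is attained for every reward, on every filtered space with the usual conditions for which $\cF_T$ is countably generated up to null sets and $\cF_t$ is atomless for all $t>0$.
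\item[(iii)] This supremum is attained for every reward in the Brownian filtration.
\end{enumerate}
\end{theorem}

Among concave distortions, only the finite mixtures of Average Value at Risk are thus always solvable. For all the others, and for every distortion with a strictly concave part, existence depends on the structure of the reward.

\section{Discussion}\label{discussion}
The usual way to eliminate randomization goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}. One looks for randomness in the model that is irrelevant to the objective, and uses it as a coin. The thinness hypothesis of \cite{BK16} postulates such randomness. For Brownian motion, Beiglb\"ock, Nutz and Stebegg \cite[Proposition 3.9]{BNS} extract it from an initial segment of the path. They obtain exact replication for stopping times bounded away from $0$ and rewards that ignore this segment.

A fractional model need not have any irrelevant past. Take $K(t,r)=(t-r)^\alpha$ with $\alpha=H-1/2\ne0$ and fix $t<T$. If $\int_0^t(s-r)^\alpha k(r)\,dr=0$ for $s\in\,]t,T]$, then by analyticity the same holds for all $s>t$. An expansion at $s=\infty$ shows that all moments of $k$ vanish, so $k=0$ on $[0,t]$. Hence the forecasts $\E[X_s\,|\,\cF_t]$, $s>t$, determine the whole past of $W$. Theorem \ref{dominance} uses this dependence on the past to improve the randomized rule instead of replicating it. In Markovian gambling models, by contrast, randomization is a basic ingredient of the known solutions, see \cite{HHZ,HOZ}.

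Optimal stopping of fractional Brownian motion is a standard test problem for numerical methods \cite{BHRS,BCJ}. The absence of ties is a familiar assumption in the analysis of regression algorithms \cite{CLP}. We are not aware of earlier uniqueness theorems of the kind given in Section \ref{main} for fractional models in continuous time.

Several ideas in the proofs are borrowed. Exchanging the futures of a stopped and a continuing path is the path-swapping argument of Skorokhod embedding, see Hobson \cite{Ho} and the stop-go pairs of Beiglb\"ock, Cox and Huesmann \cite{BCH}. There the two futures have the same law by the Markov property. Here they are ordered, and the pairs come from a Cameron--Martin shift. Gaussian shifts also underlie the uniqueness of the maximizer of a Gaussian process \cite{KP}. Theorem \ref{dominance} is a complete class theorem in the spirit of Karlin and Rubin \cite{KR}. The implication (i)$\Rightarrow$(ii) of Theorem \ref{classification} adapts the extreme point argument of Lindenstrauss \cite{Li}, a version of which is also used in \cite{BK16}.

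Theorem \ref{dominance} is proved only for the Gaussian factor \eqref{kernel}. We do not know whether it extends to the processes \eqref{sde}.

\section{An exchange argument for randomized stopping times}\label{exchange}
Fix $\tau^r\in\cT^r_\TT$. On $\Omega\times[0,1]^2$ consider the conditionally independent copies
$$\tau=\tau^r(\omega,u_1),\qquad\tau'=\tau^r(\omega,u_2).$$
Then $\tau^r$ is pure after time $0$ if and only if $\pr(0<\tau'<\tau)=0$. Let $(\bF_t)$ be the usual augmentation of $\cF_t\otimes\mathcal B([0,1]^2)$. Let $(\cG_t)$ be the larger augmented filtration in which $\omega^0$, $u_1$ and $u_2$ are all known at time $0$.

For $k\in L^2[0,T]$ and $\lambda>0$, let $\theta_\lambda$ be the map that replaces $W$ by $W+\lambda\int_0^\cdot k(r)\,dr$ and fixes the other coordinates. Put
$$
\sigma=\tau'\circ\theta_\lambda,\qquad D=\exp\Big(-\lambda\int_0^\sigma k\,dW-\frac{\lambda^2}2\int_0^\sigma k^2\,dr\Big).
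$$
Finally, let $\Psi$ be the map that replaces $W$ by $W+\lambda\int_0^{\cdot\wedge\sigma}k(r)\,dr$. A path and its image under $\Psi$ have different pasts at time $\sigma$, and the same noise afterwards. The next result exchanges their decisions. It makes no use of $X$.

\begin{proposition}\label{swap}
The time $\sigma$ is an $(\bF_t)$-stopping time, and $\sigma\to\tau'$ in probability as $\lambda\downarrow0$. The map $\Psi$ sends the measure $D\cdot\pr$ to $\pr$. For every $A\in\bF_\sigma$ with $A\subseteq\{\sigma<\tau\}$ there is $\hat\tau\in\cT^r_\TT$ such that
\begin{equation}\label{swapid}
\E[R_{\hat\tau}]-\E[R_\tau]=\tfrac12\,\E\big[\one_A\,(D\wedge1)\,(\delta_\tau-\delta_\sigma)\big],\qquad\delta_t:=R_t\circ\Psi-R_t,
\end{equation}
for all jointly measurable processes $R$ on $\Omega$ that are bounded in absolute value by an integrable random variable.
\end{proposition}

To make the right hand side of \eqref{swapid} positive, we need a shift that leaves the present unchanged and raises the whole future. Since $\sigma$ is random, one shift has to do this on a whole interval of times.

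\begin{proposition}\label{shift}
Assume \eqref{memory}. Every $t_0\in\,]0,T[$ has an open neighbourhood $J\subseteq\,]0,T[$ for which there is $k\in L^2[0,T]$ such that $\varphi(t,s):=\int_0^tK(s,r)k(r)\,dr$ satisfies
$$\varphi(t,t)=0\quad\text{and}\quad\varphi(t,s)>0\qquad\text{for all }t\in J,\ s\in\,]t,T].$$
\end{proposition}

Proposition \ref{swap} is proved in Section \ref{proofswap}, and Proposition \ref{shift} in Appendix \ref{app}.

\section{Proofs}\label{proofs}
We begin by describing dominance through test functions.

\begin{lemma}\label{test}
For $\tau_1,\tau_2\in\cT^r$ consider the inequality
\begin{equation}\label{testineq}
\E[f(\omega^0,\tau_1,X_{\tau_1})]\le\E[f(\omega^0,\tau_2,X_{\tau_2})].
\end{equation}
Then $\tau_2$ dominates $\tau_1$ if and only if \eqref{testineq} holds for all $f=\one_B(\omega^0)\chi(t)\psi(x)$, where $B\in\cF^0$, the function $\chi\ge0$ is continuous, and $\psi\ge0$ is bounded, continuous and nondecreasing. In that case the dominance is strict if and only if $\E[\arctan X_{\tau_1}]<\E[\arctan X_{\tau_2}]$.
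\end{lemma}

\begin{proof}
Necessity follows by conditioning. Conversely, fix $\psi$. The finite measures $C\mapsto\E[\one_C(\omega^0,\tau_i)\psi(X_{\tau_i})]$ on $\Omega^0\times[0,T]$ are ordered on rectangles, and hence on all measurable sets. For $\psi=1$ both are probability measures, so they coincide. Letting $\psi$ increase to $\one_{]y,\infty[}$ for rational $y$ orders the conditional distribution functions. Finally, two stochastically ordered laws are equal if and only if they give the same integral to $\arctan$.
\end{proof}

\subsection{Proof of Proposition \ref{swap}}\label{proofswap}
By the Cameron--Martin theorem, $\theta_\lambda$ preserves null sets. It also preserves the unaugmented filtration, so $\sigma$ is an $(\bF_t)$-stopping time with values in $\TT$ a.s. The Cauchy--Schwarz inequality gives
$$\|Z\circ\theta_\lambda\|_1\le e^{\lambda^2\|k\|_2^2/2}\,\|Z\|_2$$
for all $Z\in L^2$. Bounded random variables that are continuous in the Brownian path are dense in $L^2$. Approximating $\tau'$ by them, we obtain $\sigma\to\tau'$ in $L^1$ as $\lambda\downarrow0$.

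By Girsanov's theorem, $W\circ\Psi$ is a $(\cG_t)$-Brownian motion under $D\cdot\pr$, and this measure agrees with $\pr$ on $\cG_0$. Hence
\begin{equation}\label{girsanov}
\E[D\,(Z\circ\Psi)]=\E[Z]\qquad\text{for all integrable }Z.
\end{equation}

Next we invert $\Psi$. All $(\cG_t)$-martingales are continuous, so every $(\cG_t)$-stopping time is predictable. A predictable time of an augmented filtration is a.s.\ equal to a predictable time of the unaugmented one \cite[Theorem IV.78]{DM}. After a change on a null set, we may therefore assume that the event $\{\tau'=t\}$ is determined by $\omega^0$, $u_1$, $u_2$ and the path of $W$ on $[0,t]$. The paths produced by $\Psi$ and by $\theta_\lambda$ agree up to the time $\sigma=\tau'\circ\theta_\lambda$. Consequently,
\begin{equation}\label{galmarino}
\tau'\circ\Psi=\sigma .
\end{equation}
Let $\Psi^-$ replace $W$ by $W-\lambda\int_0^{\cdot\wedge\tau'}k(r)\,dr$. Then $\Psi^-\circ\Psi$ is the identity by \eqref{galmarino}. In view of \eqref{girsanov}, the map $\Psi^-$ sends $\pr$ to $D\cdot\pr$, so preimages of null sets are null. Moreover, $W\circ\Psi^-$ is $(\bF_t)$-adapted. Hence composition with $\Psi^-$ turns $(\bF_t)$-stopping times into $(\bF_t)$-stopping times.

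Adjoin two more independent uniform variables $u_3,u_4$, known at time $0$ and fixed by all our maps. Define
$$
\tau_1=\begin{cases}\sigma&\text{on }A\cap\{u_3\le D\},\\ \tau&\text{otherwise,}\end{cases}
\qquad
\sigma_1=\begin{cases}\tau&\text{on }A\cap\{u_3\le 1/D\},\\ \sigma&\text{otherwise.}\end{cases}
$$
Both events are known at time $\sigma$ and lie in $\{\sigma<\tau\}$, so they are known at time $\sigma\wedge\tau$. Thus $\tau_1$, $\sigma_1$ and $\tau_2:=\sigma_1\circ\Psi^-$ are stopping times with values in $\TT$. Let $\hat\tau$ equal $\tau_1$ if $u_4\le1/2$ and $\tau_2$ otherwise.

Write $R^\Psi_t=R_t\circ\Psi$. Integration over $u_3$ yields
$$\E[R_{\tau_1}]-\E[R_\tau]=\E\big[\one_A(D\wedge1)(R_\sigma-R_\tau)\big].$$
From \eqref{girsanov}, \eqref{galmarino} and $\tau_2\circ\Psi=\sigma_1$ we get
$$\E[R_{\tau_2}]-\E[R_{\tau'}]=\E\big[D\,(R^\Psi_{\sigma_1}-R^\Psi_\sigma)\big]=\E\big[\one_A(D\wedge1)(R^\Psi_\tau-R^\Psi_\sigma)\big].$$
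Since $\E[R_{\tau'}]=\E[R_\tau]$, the average of the two identities is \eqref{swapid}.\qed

\subsection{Proof of Theorem \ref{dominance}}\label{proofdom}
For any $k$ and $\lambda$ we have, almost surely,
\begin{equation}\label{Xshift}
X_s\circ\Psi=X_s+\lambda\int_0^{s\wedge\sigma}K(s,r)k(r)\,dr\qquad\text{for all }s\in[0,T].
\end{equation}
For fixed $s$ this follows from \eqref{girsanov} by approximating $K(s,\cdot)$ with step functions. Both sides are continuous in $s$, because the continuity of the Gaussian process $X$ makes $s\mapsto K(s,\cdot)\one_{[0,s]}$ continuous in $L^2$.

Suppose that $\tau^r$ is not pure after time $0$, so that $\pr(0<\tau'<\tau)>0$. Countably many of the neighbourhoods in Proposition \ref{shift} cover $]0,T[$. Hence $\pr(\tau'\in J,\ \tau'<\tau)>0$ for one of them. Take the corresponding $k$. Since $J$ is open and $\sigma\to\tau'$ in probability, we can fix $\lambda>0$ such that
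$$A=\{\sigma\in J,\ \sigma<\tau\}\in\bF_\sigma$$
has positive probability. Apply Proposition \ref{swap} to $R_t=f(t,X_t)$, where $f$ may also depend on $\omega^0$. On $A$ we have $\varphi(\sigma,\sigma)=0$, and so $\delta_\sigma=0$ by \eqref{Xshift}. We obtain
\begin{equation}\label{gain}
\E[f(\hat\tau,X_{\hat\tau})]-\E[f(\tau,X_\tau)]
=\tfrac12\,\E\Big[\one_A(D\wedge1)\Big(f\big(\tau,X_\tau+\lambda\varphi(\sigma,\tau)\big)-f(\tau,X_\tau)\Big)\Big].
\end{equation}
Here $\hat\tau$ does not depend on $f$, and $\varphi(\sigma,\tau)>0$ on $A$. By Lemma \ref{test}, $\hat\tau$ strictly dominates $\tau^r$.

Now let $\tau^r$ be arbitrary. By Lemma \ref{test}, the elements of $\cT^r$ that dominate $\tau^r$ form a nonempty closed set, which is compact. Choose an element of this set that maximizes the expected value of $\arctan X$ at the stopping time. Dominance is transitive, so this element cannot be strictly dominated. By the first part it is pure after time $0$. It has the same law as $\tau^r$, so it is an ordinary stopping time if $\tau^r>0$ a.s. If $\tau^r$ is not pure after time $0$, the first part also shows that the maximum exceeds $\E[\arctan X_{\tau^r}]$, and the dominance is strict.\qed

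\subsection{Proof of Corollary \ref{existence}}\label{proofex}
The law of $Y_{\tau^r}$ depends continuously on $\tau^r$. Hence $\cE(Y_{\tau^r})$ is upper semicontinuous and has a maximizer in $\cT^r_\TT$. By \eqref{zero} and $Y_T\ge0$, we may move its mass at time $0$ to time $T$ without loss. Theorem \ref{dominance} then gives (i).

In the situation of (ii) we have $Y_T>0$. Moving mass from $0$ to $T$ would thus be a strict improvement, so every maximizer is positive. Strict dominance strictly increases the expectation of $\arctan Y$ at the stopping time. It therefore changes the law of the reward, and strictly increases $\cE$. By Theorem \ref{dominance}, every maximizer is an ordinary stopping time.

In the situation of (iii), the even mixture of two maximizers is again a maximizer. It is an ordinary stopping time by (ii), which forces the two to be equal. Every cluster point of a maximizing sequence $(\tau_n)$ is a maximizer, so $\tau_n\to\tau^*$ in $\cT^r$ by compactness. Testing with the continuous process $R_t=|t-\tau^*|$ gives $\E|\tau_n-\tau^*|\to0$.\qed

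\subsection{Proofs of Theorem \ref{unique} and Corollary \ref{saddle}}
Let $\tau^r$ be a maximizer that is not pure after time $0$. Construct $A$ and $\hat\tau$ as in the first part of Section \ref{proofdom}, and take $f=g$ in \eqref{gain}. The integrand is nonnegative, so optimality forces
$$g\big(\tau,X_\tau+\lambda\varphi(\sigma,\tau)\big)=g(\tau,X_\tau)\quad\text{a.s.\ on }A.$$
This is impossible if $g(t,\cdot)$ is strictly increasing for $t>0$.

If $g$ is of option type, it follows that $Y_\tau=0$ on $A$. Since $A\in\bF_\tau$, we obtain another stopping time by replacing $\tau$ with $T$ on $A$. The gain is $\E[\one_AY_T]$. On $\{\sigma<T\}$, the conditional law of $X_T$ given $\cG_\sigma$ is Gaussian with variance $\int_\sigma^TK(T,r)^2dr>0$. As $g(T,\cdot)$ is positive on a half-line, the gain is positive. This contradicts optimality.

A randomized stopping time is a mixture of ordinary ones, so the suprema of the expected reward over $\cT_\TT$ and $\cT^r_\TT$ agree. The last assertion of Theorem \ref{unique} therefore follows by considering the even mixture of two optimal stopping times.

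We turn to Corollary \ref{saddle}. Put $h(\tau^r,x)=\E[\Phi^*(x+Y_{\tau^r})-x]$. This function is affine and continuous in $\tau^r$, and convex in $x$. Since $\Phi^*$ is convex, nondecreasing and unbounded, the payoff $\Phi^*(x+g)-\Phi^*(x)$ is of option type. If $0\in\TT$, the corresponding reward vanishes at time $0$, and the argument above with $\sigma=0$ shows that a maximizer never stops there. By Theorem \ref{unique}, the maximizers of $h(\cdot,x)$ form a nonempty convex set of ordinary stopping times. This set consists of a single point $\tau_x$.

The convex function $v$ is finite and satisfies $v(x)\ge\Phi^*(x)-x$, so it has a minimizer $x^*$. As in \cite{BK16}, Fan's minimax theorem \cite[Theorem 2]{Fan} on the compact convex set $\cT^r_\TT$ gives
$$\max_{\tau^r\in\cT^r_\TT}\,\inf_{x\in\R}h(\tau^r,x)=v(x^*).$$
Any maximizer on the left satisfies $h(\tau^r,x^*)\ge v(x^*)$, and so it equals $\tau_{x^*}$. This proves uniqueness and the saddle point inequalities. The convergence of maximizing sequences follows as in Section \ref{proofex}.\qed

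\subsection{Proof of Theorem \ref{nonlinear}}
Put $\alpha=H-1/2$ and $Z_t=\partial_xg(t,U_t)$. Let $\tau^r$ be the even mixture of $\tau_1$ and $\tau_2$, and suppose that the assertion fails. We may assume that for some $\varepsilon,\gamma>0$
\begin{equation}\label{bad}
p:=\pr(\varepsilon<\tau'<\tau,\ Z_{\tau'}>\gamma)>0,\qquad\pr(Z_{\tau'}=\gamma)=0 .
\end{equation}
The case of negative $Z_{\tau'}$ is treated by changing the sign of the shifts below.

Take a small $\eta<\varepsilon/8$ such that none of the points $t_j=j\eta$, $j\ge1$, is an atom of $\tau'$. For $\varepsilon/2\le t_j<T$ set $J_j=\,]t_j,t_{j+1}[$ and
$$
k_j(r)=\eta^{-1-\alpha}\,m\Big(\frac{r-t_j}\eta\Big),\qquad m=\sgn(\alpha)\big(\one_{[-2,-1]}-\one_{[-3,-2]}\big).
$$
Let $h_j(s)=\int_0^sK(s,r)k_j(r)\,dr$. The positive constants $c,C$ below depend on neither $j$ nor $\eta$. The function $h_j$ is continuous, vanishes before $t_j-3\eta$, and is bounded by $C$ on $[t_j-3\eta,t_j]$. For $s=t_j+\eta z\le T$ with $z\ge0$, the Lipschitz continuity of $\ell$ away from $r=0$ and the bound $\alpha<1/2$ give
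$$
|h_j(s)-\ell(s,t_j)\,\bar h(z)|\le C\eta^{1/2},\qquad \bar h(z):=\int(z-y)^\alpha m(y)\,dy .
$$
By the mean value theorem, $-(1+z)^{\alpha-1}\le \bar h(z)<0$. For small $\eta$ we conclude that $\|h_j\|_2\le C\eta^{1/2}$ and
\begin{equation}\label{hj}
h_j\le-c\ \text{ on }J_j\cap[0,T],\qquad|h_j(s)|\le C\Big(1+\frac{s-t_j}\eta\Big)^{\alpha-1}+C\eta^{1/2}\ \text{ for }s\ge t_j .
\end{equation}

Apply Proposition \ref{swap} with $k=k_j$, $R_t=g(t,U_t)$ and $A=\{\sigma\in J_j,\ \sigma<\tau,\ Z_\sigma>\gamma\}$. On $A$ we have $X\circ\Psi=X+\lambda h_j$ by \eqref{Xshift}. Write $U\circ\Psi-U=\lambda(h_j+e)$ there. By \eqref{sde} and the Cauchy--Schwarz inequality,
$$e_t^2\le C\int_0^t\big(h_j(r)^2+e_r^2\big)\,dr .$$
Gronwall's lemma gives $|e|\le C\eta^{1/2}$, uniformly in $\lambda$. Hence on $A$
$$\sup_t\big|\delta_t/\lambda-Z_th_j(t)\big|\le C\eta^{1/2}M+o(1),$$
where the last term tends to $0$ in $L^1$ as $\lambda\downarrow0$, by dominated convergence.

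The right hand side of \eqref{swapid} is nonpositive because $\tau^r$ is optimal. We divide it by $\lambda$ and let $\lambda\downarrow0$, so that $D\to1$ and $\sigma\to\tau'$ in probability. On $\{\tau'=\tau\}$, the difference $Z_\tau h_j(\tau)-Z_\sigma h_j(\sigma)$ tends to $0$. On $\{\tau'\ne\tau\}$, our choice of $\eta$ and $\gamma$ ensures that $\one_A$ tends to the indicator of
$$A_j=\{\tau'\in J_j,\ \tau'<\tau,\ Z_{\tau'}>\gamma\}.$$
Therefore
$$
\E\big[\one_{A_j}\big(Z_\tau h_j(\tau)-Z_{\tau'}h_j(\tau')\big)\big]\le C\eta^{1/2}\,\E\big[M\one_{\{\tau'\in J_j\}}\big].
$$
Summing over $j$ and using \eqref{hj}, we arrive at
$$
c\gamma p\le C\,\E\Big[M\one_{\{\tau'<\tau\}}\Big(1+\frac{\tau-\tau'}\eta\Big)^{\alpha-1}\Big]+C\eta^{1/2}\,\E[M].
$$
The right hand side tends to $0$ with $\eta$, which contradicts \eqref{bad}.\qed

\subsection{Proof of Theorem \ref{classification}}
The implication (ii)$\Rightarrow$(iii) is obvious.

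\paragraph{Proof of (i)$\Rightarrow$(ii).}
The map $\Lambda\mapsto\cE_w(Y_{\tau^r})$ is continuous on $\cT^r$, so its maximizers form a nonempty compact set. Choose $\cF_T\otimes\mathcal B([0,T])$-measurable processes $Z^n$ with $0\le Z^n\le1$ and $Z^1=1$ whose span is dense in the corresponding $L^1$-space. The functional
$$\Gamma(\Lambda)=\sum_{n\ge1}2^{-n}\Big(\E\int_0^TZ^n_t(1-\Lambda_t)\,dt\Big)^2$$
is strictly convex. It is continuous, since the expectations equal $\E\int_0^{\tau^r}Z^n_t\,dt$. Let $\Lambda$ maximize $\Gamma$ among the maximizers of $\cE_w$. Then $\Lambda_0=0$, because moving mass from $0$ to $T$ preserves optimality and increases $\Gamma$.

Suppose that $\Lambda$ is not $\{0,1\}$-valued. By right-continuity there are $0<s<t<T$ and $\eta>0$ such that
$$E=\{\Lambda_s\le\eta,\ 2\eta\le\Lambda_t\le1-2\eta\}$$
has positive probability. Let $\beta(a)=\min\{(a-\eta)^+,1-a\}$. Consider $\cF_s$-measurable variables $\xi$ with $|\xi|\le1$ that vanish outside $\{\pr(E\,|\,\cF_s)>0\}$. Since $\beta$ is $1$-Lipschitz, vanishes at $0$ and $1$, and $\xi\beta(\Lambda)=0$ on $[0,s]$, the process $\Lambda^\xi=\Lambda+\xi\beta(\Lambda)$ belongs to $\cT^r$. It differs from $\Lambda$ unless $\xi=0$.

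The survival function $G^\xi$ of the reward under $\Lambda^\xi$ is affine in $\xi$. Let $p_1,\dots,p_n\in\,]0,1[$ separate the intervals of convexity of $w$, and choose $q_i$ with $G^0(q_i)\le p_i\le G^0(q_i-)$. As $\cF_s$ is atomless, the admissible $\xi$ span an infinite-dimensional space. Hence some $\xi\ne0$ satisfies the $2n$ linear conditions
$$G^\xi(q_i)=G^0(q_i),\qquad G^\xi(q_i-)=G^0(q_i-).$$
Then $G^{\pm\xi}(y)\le p_i$ for $y\ge q_i$ and $G^{\pm\xi}(y)\ge p_i$ for $y<q_i$. For each $y$, the two numbers $G^{\pm\xi}(y)$ thus lie in a common interval of convexity, and
$$w(G^\xi(y))+w(G^{-\xi}(y))\ge2w(G^0(y)).$$
So both $\Lambda^\xi$ and $\Lambda^{-\xi}$ maximize $\cE_w$. By strict convexity one of them has a larger value of $\Gamma$ than $\Lambda$, a contradiction. Hence $\Lambda$ is an ordinary stopping time.

\paragraph{Proof of (iii)$\Rightarrow$(i).}
Call $p\in\,]0,1[$ a \emph{peak} if there are $s\in\R$ and $r>0$ with
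\begin{equation}\label{peak}
w(p')<w(p)+s(p'-p)\qquad\text{for }0<|p'-p|\le r .
\end{equation}
Monotonicity of $w$ then implies $s>0$, and hence $w(p')<w(p)$ for all $p'<p$. If $w$ exceeds its chord somewhere on $[a,b]$, then $]a,b[$ contains a peak. Indeed, for small $\gamma>0$ the function $w(p)-\text{chord}(p)+\gamma(p-a)(p-b)$ has an interior maximizer, and this point satisfies \eqref{peak}.

Let $w$ fail to be piecewise convex. Then there are infinitely many peaks, and we select a strictly monotone sequence $(p_n)_{n\ge0}$ of them, with constants $s_n,r_n$. Put
$$
\begin{aligned}
I_n&=[3-2^{1-n},\,3-2^{-n}[\,,&e&=1&&\text{if }(p_n)\text{ decreases},\\
I_n&=[1+2^{-n},\,1+2^{1-n}[\,,&e&=-1&&\text{if }(p_n)\text{ increases}.
\end{aligned}
$$
In both cases $I_n$ has length $2^{-n}$, and $I_0$ and $I_1$ meet at $2$. Let $G^*$ be the survival function that equals $1$ below $1$, $p_n$ on $I_n$, and $0$ from $3$ on. Set $V^*=\int_0^\infty w(G^*(y))\,dy$.

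Choose $\chi_n:[0,1]\to[-1,1]$, $n\ge1$, with $\chi_1=0$ and with dense span in $L^1[0,1]$. Choose $\varepsilon_n>0$ such that
$$
\varepsilon_{n+1}\le\frac{\varepsilon_n}3,\qquad3\varepsilon_n\le\min\{r_n,|p_n-p_{n+1}|,\tfrac12\},\qquad\sum_{n\ge1}\frac{3\varepsilon_ns_n}{2^ns_0}\le\min\{r_0,\tfrac12\}.
$$
Define
$$v_n=e\,\varepsilon_n(2+\chi_n)\quad(n\ge1),\qquad v_0=-\sum_{n\ge1}\frac{s_n}{2^ns_0}\,v_n,$$
and let $v(y,u)=\sum_{n\ge0}v_n(u)\one_{I_n}(y)$. For every $u$, the map $y\mapsto\one_{\{y<2\}}+v(y,u)$ is a survival function. Put $\pi=\min\{p_0,1-p_0,|p_0-p_1|\}$. A comparison of jumps shows that
$$G^\circ(y)=\frac1{1-\pi}\Big(G^*(y)-\pi\one_{\{y<2\}}-\frac\pi2\int_0^1v(y,u)\,du\Big)$$
is the survival function of a law on $[1,3]$.

By scaling we may take $T=5$. Choose $E\in\cF_1$ with $\pr(E)=\pi$. By the isomorphism theorem for atomless standard probability spaces, there is an $\cF_2$-measurable $\zeta$ that is uniform given $E$ and generates the trace of $\cF_2$ on $E$ up to null sets. Using $W_4-W_3$, construct an $\cF_4$-measurable $Z$ whose conditional survival function given $\cF_3$ is $\one_{\{y<2\}}+v(y,\zeta)$ on $E$ and $G^\circ$ off $E$. Our reward is
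$$Y_t=2\,\one_E\,(1-|t-2|)^++(t-4)^+Z .$$

For $\tau\in\cT$ let $C=E\cap\{\tau>3\}$. Let $R$ equal $2$ on $E\setminus C$ and $Z$ elsewhere. Then $Y_\tau\le R$, the variable $R$ takes values in $[1,3]$, and
$$\pr(R>y)=p_n+d_n\ \text{ for }y\in I_n,\qquad d_n=\E\big[\one_E(\one_C-\tfrac12)v_n(\zeta)\big].$$
We have $|d_n|\le r_n$ and $\sum_{n\ge0}2^{-n}s_nd_n=0$. So \eqref{peak} gives
$$\cE_w(Y_\tau)\le\cE_w(R)\le V^*,$$
and the second inequality is strict unless all $d_n$ vanish.

Suppose that they all vanish. By the choice of the $\chi_n$ we then have $\pr(C\,|\,\cF_2)=1/2$ on $E$. If $\tau=2$ held a.s.\ on $E\setminus C$, the event $C$ would coincide a.s.\ with $E\cap\{\tau>2\}\in\cF_2$, which is impossible. Hence $\pr(Y_\tau<2=R)>0$. For all $y<2$ close to $2$ it follows that $\pr(Y_\tau>y)<G^*(y)$. Since $G^*(y)$ is a peak for such $y$, we get $\cE_w(Y_\tau)<\cE_w(R)$. Thus no stopping time achieves $V^*$.

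On the other hand, for $\delta\in\,]0,1[$ stop at time $2+\delta$ on $E\cap\{W_{2+\delta}>W_2\}$ and at time $5$ otherwise. Then all $d_n$ vanish and $Y_\tau\ge R-2\delta$, so $\cE_w(Y_\tau)\ge V^*-2\delta$. The supremum equals $V^*$ and is not attained.\qed

\appendix
\section{Appendix: proof of Proposition \ref{shift}}\label{app}
We add a small bump to the path of $X$ shortly before $t_0$, and compute the noise that produces it. Let $\alpha=H-1/2$ and $B=\int_0^1(1-v)^{-\alpha}v^\alpha\,dv$. Convolutions are taken on $[0,\infty[$, so that $x^{-\alpha}*x^\alpha=Bx$. In particular, convolution with $x^{-\alpha}$ is injective on continuous functions.

Fix a smooth function $h\ge0$, not identically zero, with compact support in $]0,1[$. Then $m_0=B^{-1}(x^{-\alpha}*h)''$ is continuous and satisfies $x^\alpha*m_0=h$ on $[0,\infty[$. For $x\ge1$,
\begin{equation}\label{m0}
m_0(x)=\frac{\alpha(\alpha+1)}B\int_0^1\frac{h(y)\,dy}{(x-y)^{\alpha+2}},\qquad\int_0^xm_0(y)\,dy=-\frac\alpha B\int_0^1\frac{h(y)\,dy}{(x-y)^{\alpha+1}} .
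\end{equation}

For small $\eta>0$ put $a=t_0-3\eta/2$ and $J=\,]a+\eta,a+2\eta[$, and define
$$\ell_\eta(x,y)=\frac{\ell(a+\eta x,a+\eta y)}{\ell(a+\eta x,a)},\qquad0\le y\le x\wedge3,\quad a+\eta x\le T .$$
Uniformly on this domain, $\ell_\eta-1$ and its first two derivatives in $x$ are $O(\eta)$. We claim that there is $m\in C[0,3]$, converging uniformly to $m_0$ as $\eta\downarrow0$, with
\begin{equation}\label{abel}
\int_0^x(x-y)^\alpha\ell_\eta(x,y)\,m(y)\,dy=h(x),\qquad x\in[0,3].
\end{equation}
Convolution with $x^{-\alpha}$ turns \eqref{abel} into the equivalent equation
$$\int_0^x(x-y)\,n(x,y)\,m(y)\,dy=(x^{-\alpha}*h)(x),$$
where
$$n(x,y)=\int_0^1(1-v)^{-\alpha}v^\alpha\,\ell_\eta\big(y+v(x-y),y\big)\,dv .$$
Both sides vanish at $0$ together with their first derivatives. Differentiating twice, we reach the equivalent equation
$$n(x,x)\,m(x)+\int_0^x\partial_x^2\big[(x-y)n(x,y)\big]\,m(y)\,dy=B\,m_0(x).$$
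Here $n(x,x)=B+O(\eta)$ and the integral kernel is $O(\eta)$. A Neumann series proves the claim.

Let $k(a+\eta y)=\epsilon\,m(y)$ for $y\in[0,3]$ and $k=0$ elsewhere, with a sign $\epsilon$ to be chosen. For $t=a+\eta x\in J$ and $s=a+\eta z\in[t,T]$ we have
$$\varphi(t,s)=\epsilon\,\eta^{1+\alpha}\ell(s,a)\,I(x,z),\qquad I(x,z)=\int_0^x(z-y)^\alpha\ell_\eta(z,y)\,m(y)\,dy .$$
Since $I(x,x)=h(x)=0$, we get $\varphi(t,t)=0$. It remains to show that, for small $\eta$, the number $I(x,z)$ has the same strict sign for all $x\in\,]1,2[$ and $z>x$.

\paragraph{The case $\alpha\ne0$.}
By \eqref{m0}, for small $\eta$ the function $m$ has the sign of $\alpha$ on $[1,3]$. If $x<z\le3$, then \eqref{abel} and $h(z)=0$ give
$$I(x,z)=-\int_x^z(z-y)^\alpha\ell_\eta(z,y)\,m(y)\,dy,$$
which has the sign of $-\alpha$.

If $z\ge3$, then $z^{-\alpha}I(x,z)-\iota(x,1/z)\to0$ uniformly as $\eta\downarrow0$, where
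$$\iota(x,v)=\int_0^x(1-vy)^\alpha m_0(y)\,dy$$
is continuous on $[1,2]\times[0,1/3]$. For $v=1/z>0$, the identity $x^\alpha*m_0=h$ yields $\iota(x,v)=-\int_x^z(1-vy)^\alpha m_0(y)\,dy$, which has the sign of $-\alpha$. For $v=0$ the second formula in \eqref{m0} gives the same sign. By compactness, $\iota$ is bounded away from zero. Hence $I$ has the sign of $-\alpha$ throughout, and $\epsilon=-\sgn(\alpha)$ is as required.

\paragraph{The case $\alpha=0$.}
Now $m_0=h'$. Put $q(r)=\ell(s,r)/\ell(t,r)$ and $N(y)=\int_0^y\ell_\eta(x,y')m(y')\,dy'$. Then $N(0)=N(x)=0$, and $N\to h$ uniformly in $x$ and $y$ as $\eta\downarrow0$. Integration by parts gives
$$\varphi(t,s)=-\epsilon\,\eta^2\,\ell(t,a)\int_0^xq'(a+\eta y)\,N(y)\,dy .$$
By \eqref{memory}, the mixed derivative $\partial_1\partial_2\log\ell$ has a constant sign $\epsilon_0$. Since
$$q'(r)=q(r)\int_t^s\partial_1\partial_2\log\ell(v,r)\,dv,$$
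we have $c(s-t)\le\epsilon_0\,q'(r)\le C(s-t)$ for $r\in[a,t]$, with positive constants independent of $\eta$, $s$ and $t$. Therefore
$$\epsilon_0\int_0^xq'(a+\eta y)N(y)\,dy\ge(s-t)\Big(c\int_0^1h(y)\,dy-2C\|N-h\|_\infty\Big).$$
For small $\eta$ this is positive for all $s>t$, and $\epsilon=-\epsilon_0$ is as required.\qed

\end{document}
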